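\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Revenue Guarantees and Optimal Reserve Prices\\ in Sequential English Auctions without Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
This paper studies the seller's design problem in the incomplete model of sequential English auctions of \citet{kkp}. Bidders have independent private values and bid in public. They never overbid, and they concede an object only when the true expected payoff from waiting is at least the profit from buying. We show that if objects are sold in descending order of value, every such behavior gives every object an expected price no lower than its Vickrey price, up to bid increments. The floor is sharp, and it allows asymmetric bidders, random entry and exit, and an infinite horizon. With symmetric regular values, reserves proportional to the objects' common values therefore guarantee the revenue of Myerson's optimal mechanism. When the valuation distribution is only bounded, the maximin reserve ratio is the monopoly price against the upper bound on the distribution function. No announced reserve path or order of sale guarantees more.
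\end{abstract}

\section{Introduction}

Auction houses and online platforms sell streams of substitutable objects by English auction. A seller in such a market must choose an order of sale and a path of reserve prices. Each choice changes the value of waiting, and through it the bids in all earlier auctions. The usual way to evaluate these choices is to select an equilibrium, although the equilibrium need not be unique and open-outcry bidding rarely resembles it.

\citet{kkp} (hereafter KKP) dispense with equilibrium for the purpose of identification. Building on \citet{ht} (hereafter HT), they assume only that bidders do not overbid and that losers prefer waiting to buying at the closing price. For policy analysis, however, they return to a two-period equilibrium formula and to a static auction. They leave optimal dynamic reserves as an open problem, on the ground that the effect of reserves on later behavior calls for equilibrium assumptions. Can a seller evaluate and optimize a dynamic policy from the two inequalities alone?

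We show that she can, once two points are made explicit. Bidders must not overestimate the value of waiting, and what they learn about one another must come from the public record of the auctions. Bidders may still jump bid, randomize, signal, talk in public, and fail to best respond.

The paper has three sets of results. First, on prices, Theorem~\ref{thm:floor} shows that after every history the price is at least the conditional expectation of the dynamic Vickrey price, up to bid increments. The bound is attained. It is much stronger than the bound on the option value in KKP. With $K$ objects of nearly equal value and no reserves, their inequality certifies a fraction of about $1/K$ of Vickrey revenue, whereas ours certifies all of it. The difficulty is that the Vickrey price is set by the strongest loser, while each loser acts without knowing whether she is the strongest. We show that public bidding makes this selection work in the seller's favor.

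Second, on design, we obtain sharp bounds on counterfactual revenue and solve the maximin problem (Theorem~\ref{thm:maximin}). Suppose that the valuation distribution is regular and lies between bounds $F_L\le F\le F_U$. The seller should sell in descending order and set each reserve to $\rho^*$ times the object's common value, where $\rho^*$ maximizes $p(1-F_U(p))$. This ratio does not depend on the number of bidders, the supply, the horizon, or the rates of entry and exit. Against the worst distribution and the worst behavior, the policy earns what the best equilibrium of the best mechanism would earn under that distribution.

Third, we delimit the result. For identical objects the floor holds under any correlation and any information structure, and prices decline on average (Theorem~\ref{thm:identical}). For heterogeneous objects, correlation and private signals can push revenue down to a fraction $O(\log^2K/K)$ of Vickrey revenue. The floor also fails in every order of sale other than the descending one.

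Our paper draws on three literatures. In the theory of sequential auctions, \citet{knw} and \citet{said} construct equilibria with Vickrey outcomes. Said's result is the closest to our design theorem: with randomly arriving buyers, a sequence of suitably designed ascending auctions has a revenue-maximizing equilibrium. We show that this revenue is a lower bound over all admissible behavior. Other equilibria of sequential auctions can be inefficient \citep{lebrun}, and existing guarantees that cover all equilibria or all undominated strategies give fractions of optimal welfare \citep{st,ls}. Our worst-case behavior adapts the dynamic pivot mechanism of \citet{bv}.

Under complete information, it is classical that envy-free prices are at least Vickrey prices \citep{leonard,eos,varian}. That argument applies a no-envy inequality to the bidder who is known to be marginal. Here the inequalities hold only in expectation, under beliefs generated by arbitrary earlier play, and Proposition~\ref{prop:corr} shows that the classical conclusion does not extend to such inequalities in general.

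In robust design, \citet{bbm} and \citet{bd} derive revenue guarantees across information structures while maintaining equilibrium. HT, \citet{tang} and \citet{ak} study reserves under partial identification in static auctions. \citet{gjz}, \citet{tw} and \citet{bctyz} obtain robust static auctions from limited knowledge of the distribution, and we borrow the least regular distribution in a band from the first of these papers. To our knowledge, none of this work gives an exact revenue guarantee for a sequence of auctions without equilibrium.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:prices} derives the price floor and examines its sharpness and robustness. Section~\ref{sec:cf} turns to counterfactual revenue and reserve policy, and Section~\ref{sec:conc} concludes. Proofs are collected in the appendix.

\section{The Incomplete Sequential Auction Model}\label{sec:model}

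One object is offered in each period $k=1,2,\ldots$. Bidders have unit demand, and bidder $i$ values object $k$ at $\theta_i\phi_k$. The private component $\theta_i$ lies in $[0,\bar\theta]$, and $\phi_k\ge0$ is the common value component. All sums of money are present values, so discounting is included in $\phi_k$.

A public state $X_k$ is drawn at the start of period $k$. Its law depends on the past only through earlier states, and we write $\cX_k=\sigma(X_1,\ldots,X_k)$. The states up to $k$ determine $\phi_k$, the reserve $r_k\ge0$, the bid increment $\Delta_k\ge0$, a retention probability $s_k$, a finite set $E_k$ of entrants, and a distribution $F_i$ for each entrant. The market closes at the first period, if any, with $\phi_k=0$. From then on nothing is sold and $\phi_k=r_k=\Delta_k=0$. We assume $\E\sum_k\{(1+|E_k|)\phi_k+\Delta_k\}<\infty$.

After $X_k$ is drawn, each loser of the previous auction stays with probability $s_k$, independently, and otherwise leaves with payoff zero. Departures are unforeseen, and rivals need not observe them. Each entrant independently draws $\theta_i\sim F_i$ and a private random seed. Let $I_k$ be the set of bidders present and $S_k\subseteq I_k$ the set of those who do not win in period $k$. Winners leave. The baseline case in KKP is the \emph{closed market}: $N$ bidders enter in period 1, nobody leaves without winning, and there are $K$ objects with known common values.

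An auction is a finite or countable sequence of rounds. In each round every bidder takes a public action, which may be a bid, silence, or a message. Public lotteries are allowed. A bidder's action is any measurable function of the public history and of her private history, which consists of her value, her seed, and her departure date if she has left. The public history determines the winner and the price $P_k\ge r_k$. If nobody bids, the object is withdrawn and we set $P_k=r_k$. The seller receives $Y_k=P_k\one\{\text{sold}\}$.

Let $\cH_k$ be the public history at the end of period $k$. Let $\cI_{i,k}$ add bidder $i$'s private history, and let $\cG_k$ add everyone's. If $\pi_i$ is bidder $i$'s eventual profit, her value of waiting is
\[
W_{i,k}\equiv\E[\pi_i\mid\cI_{i,k}],\qquad i\in S_k .
\]
A \emph{behavior} is a profile of strategies. It is \emph{admissible} if the two assumptions of KKP hold almost surely.

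\begin{assumption}\label{a1}
No bid of bidder $i$ in period $k$ exceeds $\theta_i\phi_k$.
\end{assumption}

\begin{assumption}\label{a2}
For every $k$ and $i\in S_k$, \ $\theta_i\phi_k-P_k-\Delta_k\one\{\mathrm{sold}\}\le W_{i,k}$.
\end{assumption}

\noindent KKP leave beliefs unrestricted, whereas $W_{i,k}$ is computed here under the true law of play. The restriction is one-sided: a bidder who underestimates the value of waiting satisfies Assumption~\ref{a2} a fortiori. We do not require that she play well in later auctions.

The following condition generalizes the descending common values of KKP.

\begin{condition}[Descending common values]\label{c1}
$\E[s_{k+1}\phi_{k+1}\mid\cX_k]\le\phi_k$ for all $k$. The condition is \emph{strict} if the inequality is strict whenever $\phi_k>0$.
\end{condition}

\noindent In a closed market, the seller meets it by choosing the order of sale. On a platform selling identical objects indefinitely, discounting makes it hold strictly.

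\section{Bounds on Prices}\label{sec:prices}

We write $\theta^{j:N}$ for the $j$th highest of $N$ values, with $\theta^{j:N}=0$ if $j>N$. For a set $S$ of bidders, let $n_S(z)\equiv\#\{i\in S:\theta_i>z\}$.

\subsection{The Two-Period Case}

Consider a closed market with $K=2$, $\phi_1>\phi_2$, and no reserves or increments. KKP bound the value of waiting by $\theta_i\phi_2$, which gives $P_1\ge(\phi_1-\phi_2)\theta^{2:N}$. But a bidder who wins the second auction must outbid the other remaining bidders, who have no reason to wait. Hence $\pi_i\le\phi_2(\theta_i-\max_{j\in S_1\setminus i}\theta_j)^+$, and Assumption~\ref{a2} gives
\[
P_1\ge\E[c_i\mid\cI_{i,1}],\qquad c_i\equiv(\phi_1-\phi_2)\theta_i+\phi_2\min\Big\{\theta_i,\max_{j\in S_1\setminus i}\theta_j\Big\}.
\]
For the strongest loser, $c_i$ is at least the Vickrey price $(\phi_1-\phi_2)\theta^{2:N}+\phi_2\theta^{3:N}$. She does not know that she is the strongest, so we need to condition on information that she lacks. Learning that she is the strongest would tell her that her rivals are weak, which lowers $c_i$. If values are still independent after the bidding, this extra conditioning therefore preserves the inequality, and the Vickrey price is a lower bound in expectation.

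With more periods, later prices are themselves bounded only in expectation, and a bidder might tend to win exactly when they are too low. The same independence rules this out.

\subsection{The Vickrey Floor}

Fix a level $z$, and let $A_k(z)$ be the number of entrants in period $k$ with values above $z$. Suppose that each object goes to a bidder above $z$ whenever one is present. Let $J_k(n,z)$ be the expected total common value, given $\cX_k$, that such bidders receive from period $k$ on when $n$ of them are present in period $k$. Let $J_k^+(n,z)$ be the same quantity from period $k+1$ on when $n$ of them remain after period $k$. Thus
\begin{align*}
J_k(n,z)&=\phi_k\one\{n\ge1\}+J_k^+((n-1)^+,z),\\
J_k^+(n,z)&=\E\big[J_{k+1}\big(\mathrm{Bin}(n,s_{k+1})+A_{k+1}(z),z\big)\mid\cX_k\big].
\end{align*}
The increment $x_k(n,z)\equiv J_k(n+1,z)-J_k(n,z)$ is the expected common value obtained by a bidder of type $z$ who queues behind $n$ stronger bidders and all stronger entrants.

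\begin{lemma}[The efficient queue]\label{lem:queue}
Under Condition~\ref{c1}:
\begin{enumerate}[(a)]
\item $x_k(0,z)=\phi_k$, \ $J_k(n,z)-J_k^+(n,z)=\phi_k-x_k(n,z)$, and for $n\ge1$,
\begin{equation}\label{eq:x}
x_k(n,z)=\E\big[s_{k+1}\,x_{k+1}\big(\mathrm{Bin}(n-1,s_{k+1})+A_{k+1}(z),z\big)\mid\cX_k\big].
\end{equation}
\item $0\le x_k(n,z)\le\phi_k$, and $x_k$ is nonincreasing in $n$ and nondecreasing in $z$.
\item No nonanticipating allocation rule gives the bidders above $z$ more than $J_k(n,z)$ in expectation.
\item Under any such rule, the expected common value later obtained by $i\in S_k$, given $\cG_k$, is at most $\E[s_{k+1}\phi_{k+1}\mid\cX_k]$.
\end{enumerate}
\end{lemma}

Fix a reserve ratio $\rho\in[0,\bar\theta]$. In the \emph{Vickrey outcome}, each object goes to the strongest bidder present if her value exceeds $\rho$. When the set of losers is $S$, she pays
\begin{equation}\label{eq:V}
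V_k(S)\equiv\rho\phi_k+\int_\rho^{\bar\theta}\big[\phi_k-x_k(n_S(z),z)\big]\,dz .
\end{equation}
This is the reserve plus the cost that she imposes on current and future rivals. In a closed market $x_k(n,z)=\phi_{k+n}$, and the Vickrey price of object $k$ takes the familiar form
\begin{equation}\label{eq:closed}
\sum_{t=k}^K(\phi_t-\phi_{t+1})\max\{\rho,\theta^{t+1:N}\},\qquad\phi_{K+1}=0 .
\end{equation}

The next lemma is the rectangle property of communication protocols \citep{kn}, stated for our setting.

\begin{lemma}[Public bidding preserves independence]\label{lem:indep}
Under any behavior, the private histories of the bidders who have entered by period $k$ are independent conditional on $\cH_k$.
\end{lemma}

We now bound prices and payoffs together. For an $\cX_k$-measurable $e\ge0$, consider the two statements
\begin{align}
W_{i,k}&\le\E\Big[\int_\rho^{\theta_i}x_k(n_{S_k}(z),z)\,dz\;\Big|\;\cI_{i,k}\Big]+e\quad\text{for all }i\in S_k\text{ with }\theta_i>\rho,\label{eq:payoff}\\
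P_k&\ge\E[V_k(S_k)\mid\cH_k]-e.\label{eq:price}
\end{align}

\begin{lemma}[Prices and payoffs]\label{lem:step}
Let $r_k=\rho\phi_k$ for all $k$, let Condition~\ref{c1} hold, and let behavior be admissible.
\begin{enumerate}[(a)]
\item If \eqref{eq:payoff} holds in period $k$ with error $e$, then \eqref{eq:price} holds in period $k$ with error $e+\Delta_k$.
\item If \eqref{eq:payoff} and \eqref{eq:price} hold in period $k+1$ with error $e$, then \eqref{eq:payoff} holds in period $k$ with error $\E[e\mid\cX_k]$.
\end{enumerate}
\end{lemma}

Let $D_k\equiv\E[\sum_{t\ge k}\Delta_t\mid\cX_k]$, which is zero when increments are zero.

\begin{theorem}[Vickrey floor]\label{thm:floor}
Let $r_k=\rho\phi_k$ for all $k$ and let Condition~\ref{c1} hold. For every admissible behavior:
\begin{enumerate}[(a)]
\item $P_k\ge\E[V_k(S_k)\mid\cH_k]-D_k$ almost surely, for every $k$.
\item Suppose that Condition~\ref{c1} is strict and that no $F_i$ has an atom at $\rho$. Then the Vickrey outcome, with receipts $Y_k^*$, can be constructed on the same probability space so that it sells the same objects and
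\[
Y_k\ge\E[Y_k^*\mid\cH_k]-D_k\quad\text{almost surely, for every }k.
\]
\end{enumerate}
\end{theorem}

\noindent The theorem does not assume that the allocation is efficient, and it need not be. It holds object by object, which matters when objects belong to different consignors. With zero increments, Jensen's inequality shows that every risk-averse consignor weakly prefers any admissible behavior to the Vickrey outcome.

\subsection{Sharp Bounds}

The floor is attained by a behavior that is available under any reserves and any order of sale. When bidder $i$ enters in period $k$, let $Q_i(\theta)$ be the expected common value that she obtains and $U_i(\theta)$ her expected profit, given $\cX_k$ and $\theta_i=\theta$.

\begin{lemma}[Pivot behavior]\label{lem:pivot}
For any $\cX_k$-measurable reserves $r_k$, with or without Condition~\ref{c1}, there is an admissible behavior under which every $Q_i$ is nondecreasing and $U_i(\theta)\ge\int_0^\theta Q_i(z)\,dz$. If Condition~\ref{c1} holds and $r_k=\rho\phi_k$, this behavior produces the Vickrey outcome, and the inequality is an equality.
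\end{lemma}

\begin{prop}[Sharpness and the order of sale]\label{prop:sharp}
Let increments be zero and $r_k=\rho\phi_k$.
\begin{enumerate}[(a)]
\item Under Condition~\ref{c1}, one admissible behavior attains the bounds of Theorem~\ref{thm:floor} in all periods.
\item Consider a closed market with $N\ge K$, distinct common values, and values i.i.d.\ from a continuous $F$ with $F(\rho)<1$. In every order of sale other than the descending one, some admissible behavior yields strictly less than the expected Vickrey revenue of the descending order.
\end{enumerate}
\end{prop}

\subsection{Robustness of the Bounds}

Theorem~\ref{thm:floor} accommodates several departures from the standard model.
\begin{itemize}
\item \textbf{Heterogeneity.} The $F_i$ may differ across bidders and may depend on states that the bidders observe and the researcher does not.
\item \textbf{Risk aversion.} A bidder with strictly increasing concave utility over profit who prefers waiting to a sure gain satisfies Assumption~\ref{a2}, by Jensen's inequality.
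\item \textbf{Optimism.} If losers overestimate the value of waiting by at most an $\cX_k$-measurable amount $\varepsilon_k$, with $\E\sum_k\varepsilon_k<\infty$, the proof of part~(a) applies with $\Delta_k+\varepsilon_k$ in place of $\Delta_k$.
\end{itemize}

The assumption on information is substantive. It fits a platform that displays every bid under a pseudonym. It does not fit the Korean auction house in KKP, which displays only a coarse count of active bidders. For identical objects, we can drop it together with independence.

\begin{theorem}[Identical objects]\label{thm:identical}
Consider a closed market with $\phi_k=1$, $r_k=\rho$ and $\Delta_k=0$ for $k\le K$. Let values have any joint distribution. Let $\cH_k$ be generated by the prices and winners through period $k$, and let $\cI_{i,k}$ be any $\sigma$-field containing $\cH_k$ and $\sigma(\theta_i)$. Under Assumptions~\ref{a1}--\ref{a2},
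\[
P_k\ge\E\big[\max\{\rho,\theta^{K+1:N}\}\mid\cH_k\big]\quad\text{and}\quad(K-k)P_k\ge\sum_{t=k+1}^K\E[P_t\mid\cH_k],
\]
and expected revenue is at least expected Vickrey revenue.
\end{theorem}

\noindent The second inequality says that the current price is at least the expected average of later prices. The proof shows that it is strict when $k<K$ and, with positive conditional probability, a bidder whose value exceeds $P_k$ never wins. Declining prices \citep{ash} are thus an implication of the two assumptions.

For heterogeneous objects no such extension is possible.

\begin{prop}[Failure under general information]\label{prop:corr}
For arbitrarily large $K$ there is a closed market with $\phi_1\ge\cdots\ge\phi_K$, no reserves or increments, exchangeable values and private signals, in which Assumptions~\ref{a1}--\ref{a2} hold and expected revenue is a fraction $O(\log^2K/K)$ of expected Vickrey revenue.
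\end{prop}

\noindent With independent values and public bidding, this fraction is at least one. Indeed, $Y_k=P_k$ when $\rho=0$, and $V_k(S_k)$ is at least \eqref{eq:closed} because at most $k$ bidders have left, so Theorem~\ref{thm:floor}(a) applies.

\section{Counterfactual Analyses}\label{sec:cf}

In this section Condition~\ref{c1} is strict, increments are zero, and all bidders draw from one continuous distribution $F$ on $[0,\bar\theta]$. As in the counterfactuals of KKP, the researcher knows that $F_L\le F\le F_U$. We take the two bounds to be continuous distribution functions on $[0,\bar\theta]$.

\subsection{Revenue Bounds}

For $u=1-F(z)$, let $M(u)\equiv\E J_1(A_1(z),z)$. This is the expected common value that an efficient market assigns to the top fraction $u$ of types. It summarizes supply, entry and exit, and it does not depend on $F$. In a closed market, $M(u)=\sum_k\phi_k\Pr(\mathrm{Bin}(N,u)\ge k)$. The appendix shows that $M$ is concave and continuously differentiable. With $L(u)\equiv M(u)-uM'(u)$, define
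\begin{align}
\Pi(\rho,F)&\equiv\rho M(1-F(\rho))+\int_\rho^{\bar\theta}L(1-F(z))\,dz,\label{eq:Pi}\\
B(\rho,F)&\equiv\rho M(1-F(\rho))+\int_\rho^{\bar\theta}M(1-F(z))\,dz.\nonumber
\end{align}
These are expected revenue and expected surplus in the Vickrey outcome.\footnote{For a single object of unit value, \eqref{eq:Pi} is $\rho(1-F(\rho)^N)+\int_\rho^{\bar\theta}\Pr(\theta^{2:N}>z)\,dz$. The static formula in Section~7.3 of KKP omits the term $\rho\Pr(\theta^{2:N}>\rho)$, so the reserves reported there are not comparable with ours.}

\begin{prop}[Sharp revenue bounds]\label{prop:rev}
Both $\Pi(\rho,F)$ and $B(\rho,F)$ are nonincreasing in $F$. Under reserves $r_k=\rho\phi_k$, the set of expected revenues generated by admissible behaviors and continuous distributions between $F_L$ and $F_U$ is exactly $[\Pi(\rho,F_U),\,B(\rho,F_L)]$.
\end{prop}

\subsection{The Maximin Reserve Policy}

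For $u\in(0,1]$, let $v_F(u)\equiv\max\{p:1-F(p)\ge u\}$ and $R_F(u)\equiv uv_F(u)$, with $R_F(0)=0$. A continuous $F$ is \emph{regular} if $R_F$ is concave, which is the condition of \citet{myerson} in the form given by \citet{br}. Let $\cF$ be the set of regular distributions between $F_L$ and $F_U$, and assume that it is nonempty. The bounds themselves need not be regular. Let
\[
\rho^*\in\arg\max_p\;p\,(1-F_U(p)).
\]

\begin{lemma}[Least favorable distribution]\label{lem:least}
The least concave majorant of $R_{F_U}$ is the revenue curve of a distribution $F_*\in\cF$. Every $F\in\cF$ satisfies $F\le F_*$, and $\rho^*$ maximizes $p(1-F_*(p))$.
\end{lemma}

An \emph{announced policy} is a sequence of $\cX_k$-measurable reserves and, in a closed market, an order of sale. It may randomize, respond to the state, or withhold objects by setting prohibitive reserves. Its \emph{guarantee} is the infimum of expected revenue over $F\in\cF$ and admissible behaviors. A \emph{mechanism} is any game with transfers that an entrant may decline and that gives each bidder at most one object. It allocates each object in its own period to a bidder who is present or, in a closed market, in any order.

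\begin{theorem}[Maximin policy]\label{thm:maximin}
Let $\Pi^*\equiv\Pi(\rho^*,F_*)$.
\begin{enumerate}[(a)]
\item The policy $r_k=\rho^*\phi_k$, with objects in descending order, has guarantee $\Pi^*$.
\item No announced policy has a higher guarantee.
\item When $F=F_*$, no Bayesian Nash equilibrium of any mechanism yields expected revenue above $\Pi^*$.
\end{enumerate}
In particular, if $F$ is known and regular, every admissible behavior under this policy yields at least the revenue of the optimal mechanism.
\end{theorem}

\noindent The seller can compute the policy from $F_U$ and the common values alone. In a closed market with $N\ge K$, Proposition~\ref{prop:sharp}(b) shows that at these reserves only the descending order secures $\Pi^*$.

\begin{remark}[Reserves that react to bidding]
By part~(c), a policy that reacts to past bids or sales can guarantee more than $\Pi^*$ only if, at $F_*$, none of its equilibria is admissible. Such policies exist. Take two bidders with uniform values on $[0,1]$, $\phi_1=1$ and $\phi_2\in(8/9,1)$. Set $r_1=1/2$, and offer the second object at reserve $3\phi_2/8$ only if the first sells. Assumption~\ref{a2} then forces revenue of at least $3/8+9\phi_2/64>1/2$, while no equilibrium of any mechanism yields more than $1/2$. The gain arises because the assumption forbids a bidder to wait for her rival to trigger the second sale. We therefore do not regard it as a guarantee on which a seller could rely, and we do not optimize over such policies.
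\end{remark}

\section{Conclusion}\label{sec:conc}

The two inequalities that KKP use to bound valuations also determine the seller's worst-case revenue, provided that bidding is public and losers are not too optimistic. Under descending common values and proportional reserves, that worst case is the Vickrey outcome. Counterfactual revenue can therefore be bounded sharply, and the maximin announced policy computed in closed form, without selecting an equilibrium.

Several questions remain. Our optimality result assumes regularity and treats the band $[F_L,F_U]$ as the researcher's information, so a smaller identified set could support a higher guarantee. We have not determined the exact guarantee when the order of sale is imposed and violates Condition~\ref{c1}. Multi-unit demand is also open.

\appendix
\section{Technical Proofs}

We use the inequality of \citet{harris}: if $y$ has independent real coordinates, $f$ is bounded and nondecreasing, and $g$ is bounded and nonincreasing, then $\E[f(y)g(y)]\le\E f(y)\,\E g(y)$.

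\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Suppress $z$. The recursion for $J_k$ gives $x_k(0)=\phi_k$ and, for $n\ge1$, $x_k(n)=J_k^+(n)-J_k^+(n-1)$. The additional bidder stays with probability $s_{k+1}$, which gives \eqref{eq:x}. Also $J_k(n+1)=\phi_k+J_k^+(n)$, which gives the remaining identity in (a).

For (b), first set $\phi_t=0$ for $t>T$. This preserves Condition~\ref{c1}, and (b) is trivial after period $T$. Suppose that (b) holds in period $k+1$. The count in \eqref{eq:x} is stochastically increasing in $n$ and decreasing in $z$. Hence $x_k$ is nonnegative, nondecreasing in $z$, and nonincreasing in $n\ge1$. Moreover $x_k(1)\le\E[s_{k+1}\phi_{k+1}\mid\cX_k]\le x_k(0)$. This completes the backward induction. As $T\to\infty$, the truncated $J_k$ increase to $J_k$, which is finite, so (b) holds in the limit.

For (c), let $n_t$ be the number of bidders above $z$ present in period $t$, and let $C_t$ be the common value given to such bidders in periods $k,\ldots,t-1$. Serving one of them yields $\phi_t+J_t^+(n_t-1)=J_t(n_t)$. Serving none yields $J_t^+(n_t)\le J_t(n_t)$, by (a) and (b). So $C_t+J_t(n_t)$ is a nonnegative supermartingale, and monotone convergence gives (c).

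For (d), add $\phi_t\one\{i\in I_t\}$ to the common value obtained by $i$ before period $t$. By Condition~\ref{c1}, this is a nonnegative supermartingale for $t\ge k+1$. Its initial expectation given $\cG_k$ is $\E[s_{k+1}\phi_{k+1}\mid\cX_k]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
We follow the steps of the game. Suppose that the private histories $\omega_j$ are independent given the current public history $H$. A new state or a public lottery has a law that depends only on $H$, so it leaves their conditional law unchanged. Entry and departure extend each $\omega_j$ by a draw whose law depends only on $(\omega_j,H)$, independently across bidders. This preserves independence.

In a round, each action $a_j$ is a function of $(\omega_j,H)$, so the pairs $(\omega_j,a_j)$ are independent given $H$. Given $H$ and all the actions, the law of $(\omega_j)_j$ is then the product of the laws of $\omega_j$ given $(H,a_j)$. If there are infinitely many rounds, the identity $\E[\prod_jf_j(\omega_j)\mid H]=\prod_j\E[f_j(\omega_j)\mid H]$ for bounded $f_j$ passes to the limit by martingale convergence.
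\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Part (a).} Let $y_j\equiv\theta_j\one\{j\in S_k\}$, which is a function of $\cH_k$ and $j$'s private history. By Lemma~\ref{lem:indep}, the variables $(y_j)_{j\ne i}$ are independent given $\cI_{i,k}$. On the event $\{y_i>\rho\}$, define
\[
c_i\equiv\theta_i\phi_k-\int_\rho^{\theta_i}x_k(n_{S_k}(z),z)\,dz .
\]
By \eqref{eq:payoff} and Assumption~\ref{a2},
\[
\E[c_i\mid\cI_{i,k}]\le\theta_i\phi_k-W_{i,k}+e\le P_k+\Delta_k+e .
\]
Let $T_i$ be the event that $y_i>\rho$ and $y_i$ is the largest of the $y_j$, with ties broken by label. By Lemma~\ref{lem:queue}(b), $c_i$ is nondecreasing in $(y_j)_{j\ne i}$, while $\one_{T_i}$ is nonincreasing. Harris's inequality, applied conditionally on $\cI_{i,k}$, gives
\begin{equation}\label{eq:harris}
\E[\one_{T_i}c_i\mid\cI_{i,k}]\le\Pr(T_i\mid\cI_{i,k})\,(P_k+\Delta_k+e).
\end{equation}
On $T_i$ the integrand in \eqref{eq:V} vanishes for $z\ge\theta_i$, so $c_i=V_k(S_k)$. The events $T_i$ are disjoint, and if none occurs then $V_k(S_k)=\rho\phi_k\le P_k$. Taking expectations of \eqref{eq:harris} given $\cH_k$ and summing over $i$ yields $\E[V_k(S_k)\mid\cH_k]\le P_k+\Delta_k+e$.

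\emph{Part (b).} Fix $i\in S_k$ with $\theta_i>\rho$. Let $I'\equiv I_{k+1}\setminus i$ and
\[
\xi\equiv\int_\rho^{\theta_i}x_{k+1}(n_{I'}(z),z)\,dz .
\]
We claim that on $\{i\in I_{k+1}\}$,
\begin{equation}\label{eq:claim}
\E[\pi_i\mid\cI_{i,k+1}]\le\E[\xi\mid\cI_{i,k+1}]+e .
\end{equation}

Suppose that $i$ wins in period $k+1$, an event in $\cH_{k+1}$. Then $S_{k+1}=I'$, and $V_{k+1}(I')$ depends only on $\cH_{k+1}$ and the rivals' private histories. By Lemma~\ref{lem:indep}, its expectation is the same given $\cH_{k+1}$ as given $\cI_{i,k+1}$. Hence \eqref{eq:price} gives
\[
\pi_i=\theta_i\phi_{k+1}-P_{k+1}\le\E[\theta_i\phi_{k+1}-V_{k+1}(I')\mid\cI_{i,k+1}]+e .
\]
The integrand in \eqref{eq:V} is nonnegative. Dropping the part above $\theta_i$ shows that $\theta_i\phi_{k+1}-V_{k+1}(I')\le\xi$.

Suppose instead that $i$ does not win. Then $S_{k+1}$ is obtained from $I'$ by adding $i$ and removing at most one bidder. So $n_{S_{k+1}}(z)\ge n_{I'}(z)$ for $z<\theta_i$, and \eqref{eq:claim} follows from \eqref{eq:payoff} and Lemma~\ref{lem:queue}(b).

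If $i$ leaves before period $k+1$, then $\pi_i=0$. Therefore
\[
W_{i,k}\le\E[\one\{i\in I_{k+1}\}\,\xi\mid\cI_{i,k}]+\E[e\mid\cX_k].
\]
Given $\cG_k$ and $X_{k+1}$, bidder $i$ stays with probability $s_{k+1}$. Independently, for $z<\theta_i$, the count $n_{I'}(z)$ is distributed as $\mathrm{Bin}(n_{S_k}(z)-1,s_{k+1})+A_{k+1}(z)$. By \eqref{eq:x},
\[
\E[\one\{i\in I_{k+1}\}\,\xi\mid\cG_k]=\int_\rho^{\theta_i}x_k(n_{S_k}(z),z)\,dz .
\]
Taking expectations given $\cI_{i,k}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
\emph{Part (a).} Fix $T$ and let $\eta_k\equiv\bar\theta\,\E[\phi_T\mid\cX_k]$ for $k\le T$. By Lemma~\ref{lem:queue}(d), $W_{i,T}\le\eta_T$. So \eqref{eq:payoff} holds in period $T$ with error $D_T-\Delta_T+\eta_T$. Since
\[
\E[D_{k+1}+\eta_{k+1}\mid\cX_k]=D_k-\Delta_k+\eta_k,
\]
Lemma~\ref{lem:step} and backward induction show that, for all $k\le T$, \eqref{eq:payoff} holds with error $D_k-\Delta_k+\eta_k$ and \eqref{eq:price} with error $D_k+\eta_k$. Because $\sum_T\E\phi_T<\infty$, $\eta_k\to0$ almost surely as $T\to\infty$.

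\emph{Part (b).} While the market is open, object $k$ sells if and only if some bidder present has a value above $\rho$. Indeed, a winner has $\theta_i\ge\rho$ by Assumption~\ref{a1}, and equality has probability zero. Conversely, if the object is unsold and some $i\in S_k$ has $\theta_i>\rho$, then Assumption~\ref{a2} and Lemma~\ref{lem:queue}(d) give
\[
(\theta_i-\rho)\phi_k\le W_{i,k}\le(\theta_i-\rho)\,\E[s_{k+1}\phi_{k+1}\mid\cX_k]<(\theta_i-\rho)\phi_k,
\]
which is impossible.

Run the Vickrey market with the same states and entrants, and consider only bidders above $\rho$. We maintain two properties: both markets contain the same number of such bidders, and for every $j$ the $j$th highest value in the actual market is at least the $j$th highest in the Vickrey market. Entry preserves both properties. So does a sale, since the two markets sell in the same periods and the Vickrey market removes its highest value. For departures, let the $j$th highest Vickrey loser leave exactly when the $j$th highest actual loser does. This preserves both properties. It also gives the Vickrey market its correct law, since departures are i.i.d.\ given the state and the past.

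If $S_k^*$ is the set of Vickrey losers, then $n_{S_k}(z)\ge n_{S_k^*}(z)$ for $z\ge\rho$, and hence $V_k(S_k)\ge V_k(S_k^*)$. The event of a sale is in $\cH_k$, so (b) follows from (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Let $\Omega_k(I)$ be the largest expected sum, from period $k$ on, of winners' valuations net of reserves, when the set present is $I$ and all values are observed on entry. Let $\Omega_k^+(S)$ be the expectation of $\Omega_{k+1}$ when the set $S$ remains after period $k$. Both are conditional on $\cX_k$. They are nondecreasing in the set and lie between $0$ and $\bar\theta\,\E[\sum_{t\ge k}\phi_t\mid\cX_k]$, which tends to zero in $L^1$. They satisfy
\begin{equation}\label{eq:bellman}
\Omega_k(I)=\max\Big\{\Omega_k^+(I),\ \max_{i\in I}\big[\theta_i\phi_k-r_k+\Omega_k^+(I\setminus i)\big]\Big\},
\end{equation}
and following a maximizer in every period is optimal.

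In the pivot behavior, the bidders present announce their values and follow a fixed measurable maximizer in \eqref{eq:bellman}. If it selects a winner, she alone bids, and she bids
\[
P_k=r_k+\Omega_k(S_k)-\Omega_k^+(S_k)\ge r_k .
\]
If it selects no sale, the same formula gives $P_k=r_k$.

Let $\mu_{i,k}\equiv\Omega_k(I_k)-\Omega_k(I_k\setminus i)\ge0$. By \eqref{eq:bellman}, the winner's profit equals her $\mu_{i,k}$, so Assumption~\ref{a1} holds. For a loser $i$, the current decision remains feasible without her. Hence
\begin{equation}\label{eq:sub}
\mu_{i,k}\le\mu_{i,k}^+\equiv\Omega_k^+(S_k)-\Omega_k^+(S_k\setminus i)=\E[\mu_{i,k+1}\one\{i\in I_{k+1}\}\mid\cG_k].
\end{equation}
Iterating \eqref{eq:sub} until she wins or leaves, and using the vanishing bound on $\Omega$, gives $W_{i,k}\ge\mu_{i,k}^+$. Applied to the set $S_k$, \eqref{eq:bellman} gives $\Omega_k(S_k)\ge\theta_i\phi_k-r_k+\Omega_k^+(S_k\setminus i)$. This rearranges to $\theta_i\phi_k-P_k\le\mu_{i,k}^+$, so Assumption~\ref{a2} holds.

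If $i$ enters in period $k$, the same iteration gives $U_i(\theta)\ge\bar\mu(\theta)\equiv\E[\mu_{i,k}\mid\cX_k,\theta_i=\theta]$. The rivals present are independent of $\theta_i$ given $\cX_k$. The plan that is optimal when her value is $\theta$ remains feasible when it is $\theta'$, so $\bar\mu(\theta')\ge\bar\mu(\theta)+(\theta'-\theta)Q_i(\theta)$. Thus $Q_i$ is nondecreasing and $\bar\mu(\theta)=\bar\mu(0)+\int_0^\theta Q_i$. Since $r_k\ge0$, a bidder with value zero contributes nothing, so $\bar\mu(0)=0$.

Now let Condition~\ref{c1} hold and $r_k=\rho\phi_k$. We have $\theta-\rho\le\int_\rho^{\bar\theta}\one\{\theta>z\}\,dz$, with equality for $\theta\ge\rho$. The Vickrey allocation attains $J_k$ at every level $z\ge\rho$ at once. By Lemma~\ref{lem:queue}(c) it is therefore optimal, and we take it as the maximizer. It follows that
\[
\Omega_k(I)=\int_\rho^{\bar\theta}J_k(n_I(z),z)\,dz,\qquad\Omega_k^+(S)=\int_\rho^{\bar\theta}J_k^+(n_S(z),z)\,dz .
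\]
By Lemma~\ref{lem:queue}(a), $P_k=V_k(S_k)$. Moreover
\begin{equation}\label{eq:mu}
\mu_{i,k}=\int_\rho^{\bar\theta}\one\{\theta_i>z\}\,x_k(n_{I_k\setminus i}(z),z)\,dz,
\end{equation}
and $\mu_{i,k}^+$ is the same integral with $n_{S_k}(z)$ as the count. For a loser $i$ the two counts agree on $[\rho,\theta_i)$, because the winner's value is at least $\theta_i$. So \eqref{eq:sub} is an equality and $U_i=\bar\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Under the pivot behavior, $P_k=V_k(S_k)$ and this price is public. This proves (a).

For (b), use the pivot behavior in the given order. In a closed market, the optimal plan assigns bidders above $\rho$ to objects assortatively, whatever the order. So the surplus and each $\mu_{i,1}$ are the same as in the descending order, where $\pi_i=\mu_{i,1}$. In the given order, \eqref{eq:sub} yields $\pi_i\ge\mu_{i,1}$.

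Choose $k<t$ with $\phi_k<\phi_t$. With positive probability all values are distinct and exceed $\rho$. On this event, let $i$ be the winner of object $t$. If $i$ is removed in period $k$, the unique optimal assignment moves the winner of object $k$ to a better object. So \eqref{eq:sub} is strict for $i$ in period $k$. Expected profits are then strictly higher than in the descending order, and expected revenue is strictly lower.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
Let $O$ be the set of bidders who never win, and let $Z$ be the largest of $\rho$ and their values. Then $Z\ge\max\{\rho,\theta^{K+1:N}\}$. Multiply Assumption~\ref{a2} by $\one\{i\in S_k,\ \theta_i>P_k\}$, which is $\cI_{i,k}$-measurable, and sum over $i$:
\[
\E\Big[\sum_{i\in S_k}\one\{\theta_i>P_k\}(\theta_i-P_k-\pi_i)\;\Big|\;\cH_k\Big]\le0 .
\]
A bidder in $O$ contributes $(\theta_i-P_k)^+$. The winner of object $t>k$ contributes $\one\{\theta_i>P_k\}(P_t-P_k)$. This is at least $P_t-P_k$, because $\theta_i\le P_k$ implies $P_t\le P_k$ by Assumption~\ref{a1}. If object $t$ is unsold, then $P_t-P_k\le0$. Hence
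\begin{equation}\label{eq:decline}
\E\Big[\sum_{t=k+1}^K(P_t-P_k)+\sum_{i\in O}(\theta_i-P_k)^+\;\Big|\;\cH_k\Big]\le0,
\end{equation}
which gives the second inequality of the theorem.

Since $P_k\ge\rho$, the last sum in \eqref{eq:decline} is at least $Z-P_k$. So $(K-k+1)P_k\ge\E[Z+\sum_{t>k}P_t\mid\cH_k]$. Backward induction gives $P_k\ge\E[Z\mid\cH_k]$, which implies the first inequality.

If object $k$ is unsold, then $\E[Z\mid\cH_k]\le\rho$, so almost surely every bidder above $\rho$ wins. With $n$ bidders above $\rho$, at least $\min\{K,n\}$ objects are therefore sold. Revenue equals $\sum_k(P_k-\rho)$ plus $\rho$ times the number sold. Its expectation is at least $\E[K(\theta^{K+1:N}-\rho)^++\rho\min\{K,n\}]$, which is expected Vickrey revenue.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Fix an integer $d\ge2$. Let $\sigma\equiv\sum_{j=1}^{d-1}1/j$ and $N=K=d+\lceil4d\sigma\rceil$. Values are low, $\ell=2^d$, or high, $h=(d\ell)^2$. Let $\phi_k=1$ for $k\le d$ and $\phi_k=1-\varepsilon$ for $d<k\le K$, where $\varepsilon=1/(d\ell)$. Then $\varepsilon\ell=1/d$ and $\varepsilon h=d\ell$. For $k<d$, put $p_k\equiv2^k/(d-k)$, so that $2/d\le p_k\le\ell$.

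Nature draws a scenario with probability proportional to the following weights.
\begin{itemize}
\item Scenario $j\in\{1,\ldots,d-1\}$ has weight $2^{-j}$. Objects $t\le j$ go to low bidders at prices $p_t$. Objects $j+1,\ldots,d$ go to high bidders at price $1/d$. The rest go to low bidders at price zero.
\item Scenario $*$ has weight $\beta=1/(6d\ell)$. Objects $1,\ldots,d+1$ go to high bidders at prices $p_1,\ldots,p_{d-1},\,d\ell,\,0$. The rest go to low bidders at price zero.
\end{itemize}
Bidders' labels are assigned to objects uniformly at random, so values are exchangeable. Just before each auction, its designated winner is told privately what to bid, and nobody else bids. Assumption~\ref{a1} holds.

For a loser in period $k$ who later wins object $t$, let $c\equiv\theta(\phi_k-\phi_t)+P_t$. Assumption~\ref{a2} requires that the expectation of $c$, given her value and the public history, be at most $P_k$. Unless $k<d$ and $P_k=p_k$, the list above shows that $c\le P_k$ for every loser. In the remaining case, the possible scenarios are $j\ge k$ and $*$. By symmetry of the labels, it suffices to sum $c-p_k$ over the losers with a given value, weighting the scenarios as above.

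For high losers, every scenario $j\ge k$ contributes a negative amount. Scenario $k$ contributes $2^{-k}(d-k)(1/d-p_k)\le-1/2$. Scenario $*$ contributes at most $\beta(\sum_tp_t+2d\ell)\le1/2$. So the sum is nonpositive.

For low losers, the winners of objects $t<d$ contribute at most
\[
\sum_j2^{-j}\sum_{t\le j}p_t\le\sum_t2^{1-t}p_t=2\sigma .
\]
All other low losers have $c=1/d\le p_k/2$. Those in scenario $k$ alone contribute at most $-2^{-k}(K-d)p_k/2\le-2\sigma$. So this sum is also nonpositive, and Assumption~\ref{a2} holds.

Weighted revenue is at most $2\sigma+1+2\beta d\ell=2\sigma+4/3$. By \eqref{eq:closed}, Vickrey revenue in scenario $*$ is at least $d\varepsilon h$, so weighted Vickrey revenue is at least $\beta d\varepsilon h=d/6$. The ratio is at most $(12\sigma+8)/d=O(\log^2K/K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
For $u=1-F(z)$, define
\[
m(u)\equiv\E\sum_k\sum_{i\in E_k}x_k(n_{I_k\setminus i}(z),z),
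\]
where $I_k$ evolves as in the Vickrey outcome with any reserve ratio not above $z$. Given the states, the counts above $z$ are driven by the variables $A_t(z)\sim\mathrm{Bin}(|E_t|,u)$. So $m$ depends on $(F,z)$ only through $u$. It is bounded by $\E\sum_k|E_k|\phi_k$ and is continuous by dominated convergence. The counts are stochastically increasing in $u$, so $m$ is nonincreasing by Lemma~\ref{lem:queue}(b).

An entrant with value $z$ is served after all bidders above $z$ and does not affect them. With $n$ of them present, the group that includes her receives $J_k(n+1,z)$ and the others receive $J_k(n,z)$, so she expects $x_k(n,z)$. Since $1-F(\theta_i)$ is uniform, summing over entrants gives $M(u)=\int_0^um$. Thus $M$ is concave and $M'=m$.

Expected surplus in the Vickrey outcome is $B(\rho,F)$, by integrating over levels $z$. By \eqref{eq:mu}, expected profits sum to $\int_\rho^{\bar\theta}(1-F(z))\,m(1-F(z))\,dz$. The difference is $\Pi(\rho,F)$. Both $M$ and $L(u)=\int_0^u(m(t)-m(u))\,dt$ are nondecreasing, so $\Pi$ and $B$ are nonincreasing in $F$.

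For a given $F$, expected revenue is at least $\Pi(\rho,F)$ by Theorem~\ref{thm:floor}(b). It is at most $B(\rho,F)$ by Assumption~\ref{a1} and Lemma~\ref{lem:queue}(c). The pivot behavior attains the lower end. The upper end is attained when values are announced and the strongest bidder, if above $\rho$, bids her full valuation. This is admissible, because no loser could then gain by buying. An initial public lottery between the two behaviors yields every revenue in between. Finally, $B(\rho,F)$ varies continuously along the segment from $F_U$ to $F_L$, so the whole interval is attained.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:least}]
Write $v_U$ and $R_U$ for $v_{F_U}$ and $R_{F_U}$. Since $F_U$ is continuous, $v_U$ is strictly decreasing and left-continuous. So $R_U$ is upper semicontinuous, and its least concave majorant $R_*$ is continuous. Let $c\equiv v_U(0+)$. The line $cu$ majorizes $R_U$, so $R_*(0)=0$. Hence $v_*(u)\equiv R_*(u)/u$ is continuous and nonincreasing, with $v_*(0+)=c$.

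If $v_*$ were constant on an interval, concavity would give $R_*(u)=cu$ on some $[0,a]$ with $a>0$. But for $b\in(0,a)$, the line $cb+v_U(b)(u-b)$ majorizes $R_U$ and lies below $ca$ at $u=a$, a contradiction. So $v_*$ is strictly decreasing, and it equals $v_{F_*}$ for a continuous, regular $F_*$. Since $R_*\ge R_U$, we have $F_*\le F_U$.

If $F\in\cF$, then $R_F$ is a concave majorant of $R_U$. So $R_F\ge R_*$, that is, $F\le F_*$. As $\cF$ is nonempty, this also gives $F_*\ge F_L$, and hence $F_*\in\cF$.

Finally, $u^*\equiv1-F_U(\rho^*)>0$ maximizes $R_U$, and $v_U(u^*)=\rho^*$. A function and its least concave majorant have the same maximum. So $u^*$ maximizes $R_*$ and $v_*(u^*)=\rho^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximin}]
\emph{Part (a).} By Theorem~\ref{thm:floor}(b), Proposition~\ref{prop:rev} and Lemma~\ref{lem:least}, expected revenue is at least $\Pi(\rho^*,F)\ge\Pi^*$ for every $F\in\cF$. The pivot behavior at $F_*$ yields exactly $\Pi^*$.

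\emph{Parts (b) and (c).} Let $F=F_*$, with $v=v_*$, $R=R_*$ and $\underline\theta=v(1)$. Consider any outcome in which every $Q_i$ is nondecreasing and
\begin{equation}\label{eq:env}
U_i(\theta)\ge\int_{\underline\theta}^\theta Q_i(z)\,dz\quad\text{on the support of }F .
\end{equation}
The pivot behavior has these properties under any announced policy, by Lemma~\ref{lem:pivot}. So does any equilibrium of any mechanism: imitating another type gives $U_i(\theta')\ge U_i(\theta)+(\theta'-\theta)Q_i(\theta)$, and declining to participate gives $U_i(\underline\theta)\ge0$. It suffices to show that such an outcome yields at most $\Pi^*$, which we do by the argument of \citet{myerson}.

Concavity and continuity of $R$ make the bounded monotone function $v$ absolutely continuous. The expectation of the right side of \eqref{eq:env} is therefore
\[
\int_{\underline\theta}^{v(0+)}Q_i(z)(1-F(z))\,dz=-\int_0^1uv'(u)\,Q_i(v(u))\,du .
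\]
Bidder $i$ pays $\theta Q_i(\theta)-U_i(\theta)$ on average when her value is $\theta$. So her expected payment is at most $\int_0^1R'(u)Q_i(v(u))\,du$, with equality if \eqref{eq:env} binds.

Let $u_i\equiv1-F(\theta_i)$, and let $q_i$ be the common value that $i$ obtains. For $y>0$, the set $\{u:R'(u)>y\}$ is an interval from $0$ to some $u_y$. By Lemma~\ref{lem:queue}(c), $\E\sum_iq_i\one\{u_i<u_y\}\le M(u_y)$. In a closed market this holds in any order of sale, since $n$ bidders obtain at most the $n$ best objects. Expected revenue is thus at most
\[
\int_0^\infty\E\sum_iq_i\one\{R'(u_i)>y\}\,dy\le\int_0^\infty M(u_y)\,dy=\int_0^1R'(u)^+M'(u)\,du .
\]
In the Vickrey outcome at $\rho^*\ge\underline\theta$, inequality \eqref{eq:env} binds, and the types at quantile $u$ obtain $M'(u)\one\{u<u^*\}$ in total. Its revenue is therefore $\Pi^*=\int_0^{u^*}R'(u)M'(u)\,du$. Because $u^*$ maximizes the concave function $R$, this equals the bound above.

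The last claim of the theorem is the case $F_L=F_U=F$.
\end{proof}

\end{document}
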